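\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}

\title{Random Walk Comparison for the Spatial CUSUM Cut-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weak signal region in an image can be recovered by sorting blocks of pixels and cutting the sorted list where its CUSUM is largest. This is the Spatial CUSUM (SCUSUM) method of Zhang and Zhu. Their main theorem says that the cut-off index lies in the interval $[l_1,l_2]$ of boundary blocks with probability tending to one. As printed, that statement is false, even for a rectangle in Gaussian noise. In this paper, we give a one-page proof of a corrected theorem with the same conclusion, for i.i.d.\ noise with only a first moment. We require uniformly consistent block means, which is automatic in the order of limits of the original proof, and one condition on the boundary blocks. Given the first requirement, the second is necessary for any noise that is unbounded in both directions, and it holds whenever part of the boundary is curved. The misclassification rate tends to zero without either requirement. The proof compares the signed CUSUM with two random walks.
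\end{abstract}

\noindent\textbf{Keywords:} Spatial signal detection, CUSUM, changepoint, random walk.

\section{Introduction}\label{sec:intro}

Finding the part of a map or an image where the mean response is raised is a basic task in disease surveillance and brain imaging. The available tools include scan statistics \citep{kulldorff}, local false discovery rate control \citep{fdrl}, and recent localization methods \citep{wang,bonnerjee}. The SCUSUM method of \citet{zz} turns the task into a changepoint problem. It draws one representative from each block, sorts the representatives by the mean of the rest of their blocks, and cuts at the maximizer $t$ of the CUSUM. Under a perfect sort, the blocks that cross the boundary of the signal region would occupy ranks $l_1+1,\dots,l_2$. Their Theorem~1 asserts that
\begin{equation}\label{eq:claim}
\PP(l_1\le t\le l_2)\rightarrow 1
\end{equation}
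when both the number of blocks and their sizes grow.

One class of arguments for locating a changepoint works with the squared CUSUM. The difference of two squares is expanded into products of deterministic and random terms, and the deterministic product is shown to dominate; see \citet{aue} and, recently, \citet[Lemma E.1]{manner}. The random terms in changepoint problems are commonly bounded by H\'ajek--R\'enyi inequalities \citep{bai,kokoszka}. The argument of \citet{zz}, which is the only one for \eqref{eq:claim} known to us, follows \citet{aue}. It treats four products on each side of the interval, using four auxiliary lemmas and the law of the iterated logarithm. However, an argument of this kind gives an error that is bounded in probability, which is weaker than \eqref{eq:claim}.

Another line of work, going back to \citet{hinkley70,hinkley71}, views the criterion near a changepoint as a pair of random walks with negative drift; see also \citet{dumbgen}. We borrow this viewpoint. Deducing consistency from uniform convergence of the criterion is also standard \citep{carlstein}, as is using a signed criterion when the direction of change is known \citep{pap}. Changepoint estimators applied to a smooth transition are studied by \citet{song}.

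In this paper, we first show that the absolute value in the CUSUM can be dropped, so nothing has to be squared. We then look both ways from $l_2$. To the right, the CUSUM lies below a walk with negative drift, whose supremum is finite. To the left, over any fixed number of steps, it lies essentially above a walk with zero drift, whose supremum is infinite. So the maximum is on the left. This second comparison is what yields \eqref{eq:claim} rather than a bounded error. A reflection handles $l_1$. No product expansion, maximal inequality or second moment is used.

The printed statement cannot be proved, because it has counterexamples. We prove \eqref{eq:claim} under two explicit conditions and show that neither can be omitted.

Section~\ref{sec:formulation} sets up the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} contains examples and counterexamples, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:lemma} and~\ref{app:main} are the entire proof of the corrected theorem. The other appendices concern its sharpness and an extension.

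\section{Problem Formulation}\label{sec:formulation}

A domain $\mathscr{D}$ contains a signal region $\mathscr{D}_{\mathscr{A}}$, with mean $\mu_1$ inside and $\mu_0<\mu_1$ outside. An increasing affine map of the data does not change the procedure, so we take $\mu_0=0$ and $\mu_1=1$:
\[
x(s)=\II(s\in\mathscr{D}_{\mathscr{A}})+\epsilon(s).
\]
We call the indicator the \emph{label} of the observation. The noise is i.i.d., independent of the labels, and has a fixed law with mean zero.

The domain is divided into blocks $B_1,\dots,B_b$. Block $B_i$ has $n_i\ge2$ observations and signal proportion $p_i$, and we write $m=\min_i n_i$. We use the mixture model of \citet[Section 3.1]{zz}: labels are independent, and those in $B_i$ are $\mathrm{Ber}(p_i)$. Fixed labels on a pixel grid are treated in Section~\ref{sec:size}.

Number the blocks so that $p_1\ge\dots\ge p_b$, and put
\[
l_1=\#\{i:p_i=1\},\qquad l_2=\#\{i:p_i>0\}.
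\]
The blocks with $l_1<i\le l_2$ are the \emph{boundary blocks}. Limits are taken along any sequence of divisions such that
\begin{equation}\label{eq:A}
b\rightarrow\infty,\qquad m\rightarrow\infty,\qquad l_1/b\rightarrow\theta,\qquad l_2/b\rightarrow\theta,\qquad 0<\theta<1.
\end{equation}
This is the setting of the original proof: the signal fills a fraction $\theta$ of the domain, and the fraction of boundary blocks vanishes. We abbreviate ``with probability tending to one'' to w.h.p.

Let $\gamma_i$ be an observation chosen uniformly from $B_i$, and let $\tilde\mu_i$ be the average of the other $n_i-1$. Rank the blocks by decreasing $\tilde\mu_i$, breaking ties at random. The block of rank $i$ has proportion $p_i^*$ and representative $\gamma_i^*=z_i^*+e_i$, where $z_i^*$ is the label and $e_i$ is the noise. The signed CUSUM is
\[
S_r=\sum_{i=1}^r(\gamma_i^*-\bar\gamma),\quad 0\le r\le b,\qquad\text{where }\bar\gamma=\frac1b\sum_{i=1}^b\gamma_i .
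\]
The cut-off index $t$ is any maximizer of $|S_r|$. The blocks of rank at most $t$ are declared to be signal.

\section{Main results}\label{sec:results}

The analysis has two steps. Section~\ref{sec:sort} describes the sorted sequence, and Section~\ref{sec:cut} locates its cut-off. Section~\ref{sec:size} discusses how large the blocks need to be.

\subsection{The first step: sorting}\label{sec:sort}

We do not need the sort to be exactly right. It is enough that it ignores the representatives and at most doubles the error of the block means.

\begin{lemma}\label{lem:sort}
We may write $z_i^*=\II(U_i\le p_i^*)$, where the $U_i$ are uniform on $(0,1)$, the $e_i$ have the noise law, and all these variables are independent of each other and of the ranking. Moreover,
\[
\|p^*-p\|_q\le 2\|\tilde\mu-p\|_q\qquad\text{for }q=1,\infty.
\]
\end{lemma}

\subsection{The second step: cut-off location}\label{sec:cut}

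The two conditions are
\begin{gather}
\max_i|\tilde\mu_i-p_i|\pto0,\tag{U}\label{eq:U}\\
\limsup p_{l_2-j}\le\theta\le\liminf p_{l_1+1+j}\quad\text{for every fixed }j\ge0.\tag{B}\label{eq:B}
\end{gather}
Condition \eqref{eq:U} asks that the blocks be large enough for their number. Condition \eqref{eq:B} says that, for every $\delta>0$, the number of boundary blocks with $p_i<\theta+\delta$ and the number with $p_i>\theta-\delta$ both tend to infinity.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A}.
\begin{enumerate}
\item[(i)] We have $t/b\pto\theta$, and the misclassification rate $b^{-1}\sum_i|p_i^*-\II(i\le t)|$ tends to zero in probability.
\item[(ii)] Under \eqref{eq:U}, the distance from $t$ to $[l_1,l_2]$ is bounded in probability.
\item[(iii)] Under \eqref{eq:U} and \eqref{eq:B}, $\PP(l_1\le t\le l_2)\rightarrow1$.
\end{enumerate}
\end{theorem}

The next theorem shows that \eqref{eq:B} is forced by the conclusion. Without it, no fixed widening of the interval helps.

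\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:A} and \eqref{eq:U}, and let the noise be unbounded above and below. If \eqref{eq:B} fails, then for every fixed integer $N\ge0$,
\[
\liminf\PP(l_1-N\le t\le l_2+N)<1.
\]
\end{theorem}

For such noise and under \eqref{eq:U}, Theorem~\ref{thm:main} therefore proves \eqref{eq:claim} in every case in which it is true.

The original proof misses \eqref{eq:B} because of the first auxiliary lemma in its Appendix~B. That lemma relies on
\[
\max_{l_2+N\le r\le b}\frac{1}{r-l_2}\Big|\sum_{i=l_2+1}^r e_i\Big|\pto0
\]
for fixed $N$. This fails for nondegenerate noise, since the law of the term $r=l_2+N$ does not depend on $b$.

\subsection{Neighbor size selection}\label{sec:size}

The error $\tilde\mu_i-p_i$ is an average of centered labels plus an average of noise. By Hoeffding's inequality, the first average exceeds $\delta$ in absolute value with probability at most $2e^{-2(m-1)\delta^2}$. A union bound then gives \eqref{eq:U} in each of the following cases.
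\begin{enumerate}
\item The noise law is arbitrary and $m$ grows fast enough in terms of $b$, by the weak law of large numbers. This covers the order of limits in the original proof, where the sort is settled by letting $m\rightarrow\infty$ first.
\item The noise has finite variance and $b=O(m)$. Indeed, if $\bar\epsilon_\nu$ is an average of $\nu$ noise terms, then $\nu\bar\epsilon_\nu^2$ is uniformly integrable, so $\PP(|\bar\epsilon_\nu|>\delta)=o(1/\nu)$. This covers the recommendation of \citet{zz} to use $k\times k$ blocks with $k\asymp n^{1/4}$ for $n$ observations.
\item The noise is sub-Gaussian and $\log b=o(m)$.
\end{enumerate}

On a pixel grid, one may instead regard the labels as fixed, with exactly $n_ip_i$ ones in $B_i$. Then $\gamma_i$ and $\tilde\mu_i$ are dependent in boundary blocks, because drawing a signal pixel lowers the mean of the rest. The label part of $\tilde\mu_i-p_i$ is now at most $1/(m-1)$ in absolute value, so the three cases still give \eqref{eq:U}.

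\begin{proposition}\label{prop:fixed}
For fixed labels, Theorem~\ref{thm:main}(i) holds unchanged. The rest of Theorems~\ref{thm:main} and~\ref{thm:sharp} holds for nondegenerate noise if either the noise is Gaussian or $b^4=o(m)$.
\end{proposition}

\section{Examples}\label{sec:examples}

In this section, the unit square is cut into $b=h^2$ equal square blocks with $m=k^2$ observations each. The proportion $p_i$ is a fraction of area in the mixture model and a fraction of pixel centers for fixed labels. The examples apply to both models. We write $\Phi$ for the standard normal distribution function.

\begin{example}[The printed statement fails]\label{ex:strip}
Let $\mathscr{D}_{\mathscr{A}}=[0,1/3]\times[0,1]$, let the noise be $N(0,1)$, and let $k$ be a multiple of $3$. Take $h\equiv2\pmod 3$. There are $h$ boundary blocks, each with $p_i=2/3$, while $\theta=1/3$. So \eqref{eq:B} fails. By Theorem~\ref{thm:sharp}, \eqref{eq:claim} fails whenever $\log h=o(k^2)$. This includes the recommended scaling, for instance $k=3h$, and every faster growth of $k$.

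If $h$ is a multiple of $3$, the failure can be seen directly. Now $l_1=l_2$, and by \eqref{eq:sign} below, $t=l_2$ w.h.p.\ requires $S_{l_2+1}\le S_{l_2}$. This forces $e_{l_2+1}\le\bar\gamma$, an event whose probability tends to $\Phi(1/3)<0.64$.
\end{example}

\begin{example}[A curved boundary satisfies \eqref{eq:B}]\label{ex:curve}
Let $\mathscr{D}_{\mathscr{A}}$ be Jordan measurable with area $\theta\in(0,1)$, so that \eqref{eq:A} holds as $h,k\rightarrow\infty$. Suppose that in some open subset of the square it consists of one side of a $C^1$ arc that is not straight. Discs and ellipses qualify.

The arc has a point of irrational slope. Magnify by $h$ about that point. On bounded sets the region converges to a half-plane, with inner normal $a$, say. Every subsequence has a further subsequence along which the block corners converge to a translate $w+\mathbb{Z}^2$. The proportion of the block at $w+v$ then converges to $F(a\cdot(w+v))$, where $F$ is continuous and rises from $0$ to $1$. The set $\{a\cdot v:v\in\mathbb{Z}^2\}$ is dense in $\mathbb{R}$. So infinitely many $v$ give a limit in $(0,\theta)$, and infinitely many give one in $(\theta,1)$. This proves \eqref{eq:B}.
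\end{example}

\begin{example}[Condition \eqref{eq:U} cannot be omitted]\label{ex:slow}
Take a disc of area $\theta<1/2$ and $N(0,1)$ noise. Fix $m$, put $\sigma=(m-1)^{-1/2}$, and let $b\rightarrow\infty$. The $o(b)$ boundary blocks are negligible, so the law of large numbers gives
\begin{align*}
\frac1b\sum_i(\gamma_i-\bar\gamma)\II(\tilde\mu_i\ge c)&\pto\theta(1-\theta)\Big[\Phi\Big(\frac{1-c}{\sigma}\Big)-\Phi\Big(\frac{-c}{\sigma}\Big)\Big],\\
\frac1b\sum_i\II(\tilde\mu_i\ge c)&\pto\theta\,\Phi\Big(\frac{1-c}{\sigma}\Big)+(1-\theta)\,\Phi\Big(\frac{-c}{\sigma}\Big).
\end{align*}
Both limits are uniform in $c$, by the Glivenko--Cantelli argument applied to the weights $1$, $\gamma_i^+$ and $\gamma_i^-$. As $c$ varies, the first average runs through the values $S_r/b$. Its limit is positive, vanishes at $\pm\infty$, and is largest only at $c=1/2$. Hence
\[
t/b\pto\theta+(1-2\theta)\,\Phi\big(-1/(2\sigma)\big)>\theta .
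\]
Thus $\PP(t>l_2)\rightarrow1$ for each fixed $m$. By a diagonal argument, the same is true when $m\rightarrow\infty$ slowly enough, although \eqref{eq:A} and \eqref{eq:B} then hold.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We located the SCUSUM cut-off by dropping an absolute value and making two random walk comparisons. The practical consequence drawn by \citet{zz}, a vanishing misclassification rate for the cut-off, holds with no added assumption. Their exact statement \eqref{eq:claim} needs correction. It holds under \eqref{eq:U} and \eqref{eq:B}, and under \eqref{eq:U} it is equivalent to \eqref{eq:B} for noise that is unbounded in both directions.

We have not characterized \eqref{eq:claim} when \eqref{eq:U} fails or when the noise is bounded on one side. For fixed labels with non-Gaussian noise, we have not tried to improve the growth condition $b^4=o(m)$.

\appendix

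\section{Proof for Lemma \ref{lem:sort}}\label{app:lemma}

\begin{proof}
Generate the representative of $B_i$ as $\II(U\le p_i)+\epsilon$, with a new pair $(U,\epsilon)$ for each block. These pairs are i.i.d.\ and independent of the other observations, hence of the ranking. So they keep their joint law when listed by rank, whatever the ranking is.

Let $\tilde\mu^*$ be the decreasing rearrangement of $\tilde\mu$. Since $p$ is decreasing, swapping two entries of $\tilde\mu$ that are out of order does not increase its distance to $p$. Thus $\|\tilde\mu^*-p\|_q\le\|\tilde\mu-p\|_q=\|\tilde\mu^*-p^*\|_q$, and the triangle inequality gives the bound.
\end{proof}

\section{Proof for Theorem \ref{thm:main}}\label{app:main}

Besides the law of large numbers, we use one classical fact: a random walk whose i.i.d.\ steps have mean zero and are not identically zero has supremum $+\infty$ almost surely (\citealp{chung}; \citealp[Section XII.2]{feller}). Extend $(U_i,e_i)$ to an i.i.d.\ family indexed by $\mathbb{Z}$.

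\begin{proof}
\emph{Dropping the absolute value.}
The law of large numbers in $L^1$ gives $\max_i\EE|\tilde\mu_i-p_i|\rightarrow0$, the label part having variance at most $1/(m-1)$. So $\|p^*-p\|_1=o_P(b)$ by Lemma~\ref{lem:sort}. Each of the identities $z_i^*=p_i^*$ and $p_i=\II(i\le l_1)$ fails for at most $l_2-l_1$ indices. Hence
\[
\sum_{i=1}^b|z_i^*-\II(i\le l_1)|\le2(l_2-l_1)+\|p^*-p\|_1=o_P(b).
\]
By the strong law, $\max_{r\le b}|e_1+\dots+e_r|=o_P(b)$ as well. Therefore $\bar\gamma\pto\theta$ and, uniformly in $r$,
\[
S_r/b=g(r/b)+o_P(1),\qquad g(u)=\min(u,\theta)-\theta u .
\]
On $[0,1]$, the function $g$ is continuous and nonnegative, with its only maximum at $\theta$. So $t/b\pto\theta$ and $S_t/b\pto g(\theta)>0$. In particular,
\begin{equation}\label{eq:sign}
S_t=\max_r S_r\quad\text{w.h.p.}
\end{equation}
Also $\sum_i|p_i^*-\II(i\le t)|\le\|p^*-p\|_1+(l_2-l_1)+|t-l_1|=o_P(b)$. This proves (i).

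\medskip
\emph{To the right of $l_2$.}
Assume \eqref{eq:U}, so that $\|p^*-p\|_\infty\pto0$. Then w.h.p.\ $\bar\gamma\ge2\theta/3$ and $p_i^*\le\theta/3$ for all $i>l_2$. On this event, for all $0\le j\le b-l_2$,
\begin{equation}\label{eq:right}
S_{l_2+j}-S_{l_2}\le W_j:=\sum_{i=l_2+1}^{l_2+j}\big[\II(U_i\le\theta/3)+e_i-2\theta/3\big].
\end{equation}
The law of the walk $W$ does not depend on $b$. Its drift is $-\theta/3$, so $W_j\rightarrow-\infty$ almost surely. By \eqref{eq:sign} and \eqref{eq:right},
\[
\limsup_{b\rightarrow\infty}\PP(t>l_2+N)\le\PP\Big(\sup_{j>N}W_j\ge0\Big)\longrightarrow0\quad\text{as }N\rightarrow\infty .
\]
This is the upper half of (ii).

\medskip
\emph{To the left of $l_2$.}
Assume \eqref{eq:B} too, and fix $N$. For each of the $N$ ranks $l_2-N<i\le l_2$,
\[
\PP\big(z_i^*>\II(U_i\le\theta)\big)=\EE(p_i^*-\theta)^+\rightarrow0 .
\]
Moreover $N|\bar\gamma-\theta|\le1$ w.h.p. So w.h.p., for all $0\le j\le N$,
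\begin{equation}\label{eq:left}
S_{l_2-j}-S_{l_2}\ge V_j-1,\qquad V_j:=\sum_{i=l_2-j+1}^{l_2}\big[\theta-\II(U_i\le\theta)-e_i\big].
\end{equation}
If $t>l_2$, then \eqref{eq:sign}, \eqref{eq:right} and \eqref{eq:left} give $\max_{j\le N}V_j-1\le S_t-S_{l_2}\le\sup_jW_j$. The joint law of $V$ and $W$ does not depend on $b$, so
\[
\limsup_{b\rightarrow\infty}\PP(t>l_2)\le\PP\Big(\max_{j\le N}V_j\le1+\sup_jW_j\Big).
\]
The steps of $V$ have mean zero, and they are nondegenerate because $0<\theta<1$. Hence $\sup_jV_j=\infty$ almost surely, whereas $\sup_jW_j<\infty$. The bound thus tends to zero as $N\rightarrow\infty$. This is the upper half of (iii).

\medskip
\emph{Reflection.}
Replace every observation $x$ by $1-x$ and reverse the ranking. This replaces
\[
(S_r,\ t,\ l_1,\ l_2,\ p_i,\ \theta)\quad\text{by}\quad(S_{b-r},\ b-t,\ b-l_2,\ b-l_1,\ 1-p_{b+1-i},\ 1-\theta)
\]
and preserves all the hypotheses. The upper halves of (ii) and (iii) for the reflected data are the lower halves for the original data.
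\end{proof}

\section{Proof for Theorem \ref{thm:sharp}}\label{app:sharp}

\begin{proof}
After reflecting if necessary and passing to a subsequence, there are fixed $K\ge0$ and $\delta>0$ with $p_{l_2-K}\ge\theta+3\delta$. Then w.h.p.\ $\bar\gamma\le\theta+\delta\le1$ and $p_i^*\ge\theta+2\delta$ for all $i\le l_2-K$. Each of the other $K$ labels up to rank $l_2$ affects a partial sum by at most one. So w.h.p.
\[
\max_{r\le l_2}S_r-S_{l_2}\le K+M,\qquad
M:=\sup_{j\ge0}\sum_{i=l_2-j+1}^{l_2}\big[\theta+\delta-\II(U_i\le\theta+2\delta)-e_i\big].
\]
This walk has drift $-\delta$, so $0\le M<\infty$ almost surely.

Consider the event that $e_{l_2+1},\dots,e_{l_2+N+1}$ all exceed $K+M+1$. These variables are independent of $M$ and unbounded above, so the event has a positive probability, which does not depend on $b$. When it occurs together with the bounds above, each of the $N+1$ increments of $S$ after $l_2$ exceeds $K+M$. Then $S_{l_2+N+1}>S_r$ for every $r\le l_2+N$. By \eqref{eq:sign}, $\PP(t>l_2+N)$ is eventually bounded away from zero along the subsequence.
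\end{proof}

\section{Proof for Proposition \ref{prop:fixed}}\label{app:fixed}

\begin{proof}
Let $z_i$ be the label of $\gamma_i$, and let $\bar\epsilon_i$ be the average noise of the rest of $B_i$. Then
\[
\tilde\mu_i=y_i+\frac{p_i-z_i}{n_i-1},\qquad y_i:=p_i+\bar\epsilon_i .
\]
The vector $y$, the labels $(z_i)$ and the noises of the representatives are independent. So the $e_i$ are still i.i.d., and the first paragraph of the proof of Theorem~\ref{thm:main} applies. This gives (i) and \eqref{eq:sign}.

Suppose the noise is $N(0,\tau^2)$. Given $\tilde\mu$, the $z_i$ are independent $\mathrm{Ber}(\pi_i)$. Here $\pi_i=p_i$ if $p_i\in\{0,1\}$, and otherwise Bayes' formula gives
\[
\log\frac{\pi_i}{1-\pi_i}=\log\frac{p_i}{1-p_i}-\frac1{\tau^2}\Big(\tilde\mu_i-p_i+\frac{1/2-p_i}{n_i-1}\Big).
\]
The logistic function is Lipschitz, so \eqref{eq:U} gives $\|\pi-p\|_\infty\pto0$. Listing $\pi$ by rank as $\pi^*$, we get $\|\pi^*-p\|_\infty\pto0$. We may also write $z_i^*=\II(U_i\le\pi_i^*)$, with the $U_i$ and $e_i$ independent of each other and of $\pi^*$. The remaining arguments use only these two properties, with $\pi^*$ in place of $p^*$.

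Suppose instead that $b^4=o(m)$. If the blocks are ranked by $y$, all the proofs apply with $y$ in place of $\tilde\mu$. The two rankings agree unless $|y_i-y_j|\le2/(n_i-1)$ for some $i\ne j$ with $n_i\le n_j$. Given $y_j$, this confines a sum of $n_i-1$ noise terms to an interval of length $4$. By the Kolmogorov--Rogozin inequality \citep{rogozin}, a sum of $\nu$ i.i.d.\ nondegenerate terms lies in any such interval with probability at most $C/\sqrt{\nu}$, where $C$ depends only on their law. So the rankings differ with probability $O(b^2/\sqrt m)\rightarrow0$.
\end{proof}

\end{document}
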